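# The Self-Directed Learning Complexity of Maximal Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how few mistakes a self-directed learner can make on a *maximal* concept class, one to which no concept can be added without raising the VC-dimension. Goldman and Sloan proved that $d$ mistakes are necessary for every *maximum* class of VC-dimension $d$. We show that their bound collapses for maximal classes. For $d\ge 600$ and any number $n\ge 33\cdot 2^d$ of instances, we construct a maximal class of VC-dimension $d$ that can be learned with two mistakes, which is optimal. For all $n\ge d\ge 1$, the least self-directed learning complexity of a maximal class is $\Theta(1+d/\lg(2n/d))$. This matches the counting bound that holds for every class. Our two-mistake classes have only $2^{d+2}$ concepts. For $d\ge600$ and $n\ge33\cdot2^d$, this determines the size of the smallest maximal class within a factor of about two, improving the upper bound $4^{d+1}$ of Frankl, Kiselev, Kupavskii and Patkós.

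## 1 Introduction

A self-directed learner chooses the order in which it predicts the labels of the instances, and pays only for wrong predictions. Goldman and Sloan [9] showed that such a learner can make far fewer mistakes than the VC-dimension. They also found a condition that rules this out: if a class has as many concepts as its VC-dimension $d$ permits, then $d$ mistakes are necessary [9, Theorem 9].

Such classes are called maximum. Their paper also defines the weaker notion of a maximal class. We ask how much of their lower bound remains true for maximal classes, and we find that essentially only a counting bound does.

Our main result concerns integers $m\ge1$, $d\ge600m$ and $n\ge33m2^{d/m}$. It gives a maximal class of VC-dimension $d$ over $n$ instances that can be learned with $m+1$ mistakes. By comparison, any class of VC-dimension $d$ that can be learned with $m$ mistakes needs at least $(m/e)2^{d/m}$ instances.

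Section 2 explains why the usual examples of easy classes do not settle the question. Section 3 gives definitions, and Section 4 reviews earlier work. In Section 5 we prove the lower bounds, and in Section 6 we give the construction. Section 7 derives tight bounds for self-directed learning, for teaching, and for the size of maximal classes. Section 8 lists open problems.

## 2 Motivation

It is easy to build a class with large VC-dimension that can be learned with one mistake. Take all subsets of $d$ instances, and give each concept a private instance that belongs to no other concept. The learner predicts that the private instances are negative, and its first mistake reveals the target.

This class is far from maximal, and adding concepts destroys the private instances. In a maximal class, each label of each instance is shared by at least $2^{d-1}$ concepts (Theorem 2). One might therefore suspect that a class can be easy only when there is room to enlarge it.

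Our construction replaces a private instance by a *pair* of instances that receive different labels from just one concept. The difficulty is to protect these pairs. Every new concept must complete a shattered set of size $d+1$, although the class itself shatters no such set.

## 3 Preliminary Definitions

Instance spaces are finite, and $\lg$ is the base-two logarithm. A concept over $X$ is a function $X\to\{0,1\}$. A class $C$ *shatters* $S\subseteq X$ if it realizes all $2^{|S|}$ label patterns on $S$. The size of a largest shattered set is $\mathrm{VCD}(C)$.

Let $|X|=n$ and $\mathrm{VCD}(C)=d$. Sauer's lemma [11] states that $|C|\le\Phi_d(n)=\sum_{i\le d}\binom ni$. The class is *maximum* if equality holds. It is *maximal* if $\mathrm{VCD}(C\cup\{h\})>d$ for every concept $h\notin C$. Every maximum class is maximal.

In each trial, a deterministic self-directed learner selects a new instance, predicts its label, and is told the label given by the target $c\in C$. The *self-directed learning complexity* $\mathrm{SDC}(C)$ is the least worst-case number of mistakes of such a learner. Our lower bounds allow unlimited computation.

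A *teaching set* for $c\in C$ is a set of instances on which no other concept of $C$ agrees with $c$. The *teaching dimension* is the least $k$ such that every concept has a teaching set of size at most $k$ [7].

For $n\ge d\ge1$, consider all maximal classes of VC-dimension $d$ over $n$ instances. We write $\mu(n,d)$ for their least self-directed learning complexity and $\mathrm{sat}(n,d)$ for their least cardinality.

## 4 Previous Work

The model is due to Goldman, Rivest and Schapire [8]. Ben-David and Eiron [1] showed that the VC-dimension gives no upper bound on SDC. Every class extends to a maximal class of the same dimension, so the same is true for maximal classes. Our concern is the opposite direction.

Goldman and Sloan derived their lower bound from Floyd's structure theory of maximum classes [5]. Doliwa, Fan, Simon and Zilles [3] strengthened it. They showed that the recursive teaching dimension, which is at most both SDC and the teaching dimension, equals the VC-dimension on maximum classes. If an adversary may first restrict the instance space, then the VC-dimension is a lower bound for every class; Devulapalli and Hanneke [2] study that variant. We use the original model, with the whole instance space available.

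Maximal and maximum classes coincide in VC-dimension one, but not in higher dimensions (see [5]). Frankl, Kiselev, Kupavskii and Patkós [6] proved that $\mathrm{sat}(n,d)\le4^{d+1}$ for $d\ge2$, independently of $n$. We know of no earlier bound for large $n$ with a base smaller than four, and of no earlier maximal classes with unbounded VC-dimension and bounded SDC.

As in [6], we certify maximality by sets that miss exactly one pattern, and we enlarge the instance space by duplicating an instance. The private instances of Section 2 are a standard device in the study of teaching [7].

## 5 Lower Bounds

We begin with the usual counting argument (compare [1, 4]), which does not use maximality.

**Theorem 1** *Let $C$ have VC-dimension $d$ over $n$ instances. If $\mathrm{SDC}(C)\le m$, where $1\le m\le n$, then $n\ge(m/e)2^{d/m}$.*

**Proof:** Fix a learner that makes at most $m$ mistakes. The set of trials in which it errs determines the whole session, and hence the target. Thus $2^d\le|C|\le\Phi_m(n)\le(en/m)^m$. ■

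Maximality adds a little more.

**Theorem 2** *Let $C$ be a maximal class of VC-dimension $d\ge2$ over $n$ instances. Each label of each instance is given by at least $2^{d-1}$ concepts. Consequently $\mathrm{SDC}(C)\ge2$, and every teaching set has size at least two. If $n>d$, then $|C|\ge2^{d+1}-1$.*

**Proof:** Fix an instance $x$ and a label $b$. If $C$ is closed under resetting the label of $x$ to $b$, then at least $|C|/2\ge2^{d-1}$ concepts give $x$ this label.

Otherwise, resetting some $c\in C$ produces a concept $h\notin C$. Then $C\cup\{h\}$ shatters a set $S$ of size $d+1$. This set contains $x$, since otherwise $C$ would shatter it. The class $C$ realizes all but one of the patterns on $S$, so at least $2^d-1$ of its concepts give $x$ the label $b$.

In particular, no single instance is a teaching set. An adversary can contradict the learner's first prediction and keep two consistent concepts. It answers with their common label until the learner selects an instance on which they differ, and then forces a second mistake.

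Finally, if $n>d$, then some concept $h$ lies outside $C$. The class $C\cup\{h\}$ shatters $d+1$ instances, so $|C|\ge2^{d+1}-1$. ■

## 6 Maximal Classes That Can Be Learned with Few Mistakes

This section proves our main result. We have not optimized the constants 600 and 33.

**Theorem 3** *Let $m\ge1$, $d\ge600m$ and $n\ge33m2^{d/m}$ be integers. There is a maximal class $C$ of VC-dimension $d$ over $n$ instances with $|C|=2^{d+2m}$ and $\mathrm{SDC}(C)\le m+1$. The learner can use a fixed query sequence, and the teaching dimension of $C$ is also at most $m+1$.*

The proof uses sets of $d$ instances that we call *frames*. One pattern on a frame is realized by a single concept, the *center* of the frame. A frame therefore cannot be extended to a shattered set. Many of its extensions, however, miss only one pattern. Any concept that can be added to the class and agrees with the center on the frame must then agree with it on the extra instance.

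We arrange that every possible concept agrees with the center of some frame, and that this agreement spreads to all instances. Linear dependencies will prevent the shattering of sets of size $d+1$ that contain no frame.

### 6.1 Blocks and lines

Arithmetic on labels is over $\mathbb F_2$. Put $\ell=d-9m$, and write $\ell=\ell_1+\dots+\ell_m$ with the parts as equal as possible. Then $591\le\ell_i\le d/m-8$.

The $i$th *block* $W_i$ consists of the points
$$t=(u,\alpha,\beta,\gamma,\varepsilon,\omega),\qquad u\in\mathbb F_2^{\ell_i},\quad \alpha,\beta,\gamma\in\mathbb F_2^3,\quad \varepsilon,\omega\in\mathbb F_2 .$$
There will be one concept for each *index* $w=(w_1,\dots,w_m)$ in $W=W_1\times\dots\times W_m$. Thus $|W|=2^{d+2m}$.

A subscript on a coordinate gives its block, and a superscript selects an entry of a triple. The *address* of an index is $(u_1,\dots,u_m)\in\mathbb F_2^\ell$.

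For $t\in W_i$, the *lines* $A(t)$, $B(t)$ and $G(t)$ are the sets of eight points obtained from $t$ by varying $\alpha$, $\beta$ and $\gamma$ respectively. Lines of different kinds meet in at most one point. For $\delta\in\mathbb F_2$, obtain $t^\delta$ from $t$ by setting $\varepsilon$ to $\delta$ and flipping $\beta^1$.

On each block let $P=\alpha^1+\beta^1$ and $Q=\gamma^1$. We modify these functions as follows.

- $Q_t$ is 1 at $t$ and 0 on the rest of $G(t)$. Elsewhere it equals $Q$.
- $P_{t,\delta}$ is 1 at $t$ and 0 on the rest of $A(t)$. It is 0 at $t^\delta$ and 1 on the rest of $B(t^\delta)$. Elsewhere it equals $P$.

The second definition is consistent, since $A(t)$ and $B(t^\delta)$ can meet only at $t$, and $t\ne t^\delta$.

### 6.2 Names and tables

A *form* is a linear form in the $11m$ coordinates outside the address. A form *sees* a triple $\xi$ if it involves $\xi^2$ or $\xi^3$. We use two spaces of forms.

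- $\mathcal L$ consists of the forms in the $\gamma_i$ and $\omega_i$, and has dimension $4m$. A member is *good* if it sees every $\gamma_i$.
- $\mathcal R$ consists of the forms in the $\alpha_i,\beta_i,\varepsilon_i$ and $\omega_i$, and has dimension $8m$. A member is *good* if it sees every $\alpha_i$ and every $\beta_i$.

Every vector of $\mathbb F_2^2$ is a sum of two nonzero vectors. Hence every member of either space is a sum of two good members. The good members therefore span the space, and any independent set of them extends to a basis of good members.

Figure 1 lists $22m+1$ *names*, each of which is *left* or *right*. A *table* assigns to each name a form, written as a *head* plus a *tail*, subject to the rules in the figure.

| Side | Names | Heads | Tails |
|---|---|---|---|
| left | $s_1,\dots,s_{4m}$ | $0$ | a basis of good members of $\mathcal L$ |
| left | $a_{i,1},\dots,a_{i,4}$ | a basis of the forms in $\beta_i,\varepsilon_i$ | good in $\mathcal L$ |
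| left | $b_{i,1},\dots,b_{i,4}$ | a basis of the forms in $\alpha_i,\varepsilon_i$ | good in $\mathcal L$ |
| left | $p_i$ | $\alpha_i^1+\beta_i^1$ | good in $\mathcal L$ |
| left | $z$ | any form in the $\alpha$, $\beta$ and $\varepsilon$ coordinates | good in $\mathcal L$ |
| right | $g_1,\dots,g_{8m}$ | $0$ | a basis of good members of $\mathcal R$ |
| right | $q_i$ | $\gamma_i^1$ | good in $\mathcal R$ |

Figure 1: The rules for a table. Here $1\le i\le m$.

A *clash* is a set of names of one of the following kinds:

1. $z$ and one other left name;
2. a pair $\{a_{i,k},b_{i,k'}\}$ from the same block;
3. two left names other than $z$, together with two right names.

**Lemma 4** *We can assign a table to each address, and an address $u^K$ to each clash $K$, so that the forms of $K$ sum to zero in the table of every address within Hamming distance $71m$ of $u^K$.*

**Proof:** We first find a suitable table for each clash. For the first kind, take any table and give $z$ the head and tail of the other name. For the second kind, give both names the head $\varepsilon_i$ and the same tail, and complete the table.

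For the third kind, choose all heads according to Figure 1. Let $H\in\mathcal R$ be the sum of the two left heads in the clash, and let $H'\in\mathcal L$ be the sum of its two right heads. Choose good left tails with sum $H'+\omega_1$, and good right tails with sum $H+\omega_1$. The four forms then sum to zero.

Neither $H$ nor $H'$ involves $\omega_1$. So the two tails on each side are distinct and nonzero, and hence independent. We can therefore complete the required bases.

It remains to place these tables. There are at most $(23m)^4$ clashes. By Hoeffding's inequality [10], a ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of $\mathbb F_2^\ell$. We have $142m\le\ell/4$ and $(23m)^4e^{-\ell/8}<1$. Thus we can greedily choose the addresses $u^K$ at pairwise distances greater than $142m$.

The balls of radius $71m$ around them are disjoint. Use the table for $K$ throughout the ball around $u^K$, and use any table elsewhere. ■

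Fix such an assignment. The *base function* of a name $y$ is the function $\bar y:W\to\mathbb F_2$ that evaluates, at each index, the form given to $y$ by the table of that index's address.

### 6.3 The class and the learner

We specify an instance $x$ by a function on $W$. The concept $c_w$ gives it the label $x(w)$, and $C=\{c_w:w\in W\}$. There are three groups of instances.

- The $\ell$ *address instances* are the coordinates of the address.
- The $20m+1$ *plain instances* are the base functions of all names except the $p_i$ and $q_i$. We denote them by their names.
- For each $i$, each $t\in W_i$ and each $\delta\in\mathbb F_2$, the following instances are *attached to block $i$*:
$$\begin{aligned}
p[i,t,\delta](w)&=\bar p_i(w)+(P+P_{t,\delta})(w_i),\\
q[i,t](w)&=\bar q_i(w)+(Q+Q_t)(w_i),\\
z[i,t](w)&=\bar z(w)+\mathbf 1[w_i=t].
\end{aligned}$$

The attached instances have the names $p_i$, $q_i$ and $z$ respectively. Each is a base function plus a *correction*. In the first two cases, the correction replaces the head $P$ or $Q$ by its modified version. The $u$-coordinate of $t$ is the *key* of the instance, and the correction vanishes unless $u_i$ equals the key.

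Since $|W_i|\le8\cdot2^{d/m}$, the number of instances is at most
$$d+11m+1+32m2^{d/m}\le33m2^{d/m}.$$
Add copies of the plain instance $z$ until there are exactly $n$.

The learner first queries $z$, with any prediction. It then queries all the $z[i,t]$, predicting for each the label that $z$ received. If the target is $c_w$, these later predictions fail exactly on $z[1,w_1],\dots,z[m,w_m]$. This identifies $w$ with at most $m+1$ mistakes in total.

These $m$ instances, together with $z$, also form a teaching set for $c_w$. In particular the concepts are distinct, so $|C|=2^{d+2m}$.

### 6.4 Frames

A *right frame* consists of the address instances, all the $g_k$, and one instance $q[i,t_i]$ for each block.

A *left frame* consists of the address instances, all the $s_k$, one instance $p[i,t_i,\delta_i]$ for each block, and four more instances for each block. These four are either all the $a_{i,k}$, in which case the block has *type A*, or all the $b_{i,k}$, in which case it has *type B*.

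Every frame has $\ell+9m=d$ instances. Figure 2 associates with each of its blocks a family of lines, a modified head, and a central point.

| Block | Lines | Modified head | Central point |
|---|---|---|---|
| in a right frame | $G$-lines | $Q_{t_i}$ | $t_i$ |
| of type A | $A$-lines | $P_{t_i,\delta_i}$ | $t_i$ |
| of type B | $B$-lines | $P_{t_i,\delta_i}$ | $t_i^{\delta_i}$ |

Figure 2: The structure of a frame within one block.

The two values of the modified head split each of these lines into two *pieces*. The *central line*, which contains the central point, splits into that point and the other seven. On every other line, the original head is balanced and the modification affects at most one point. Both pieces of such a line therefore have at least three points.

A *cell* is the set of indices that realize a given pattern on the frame. The *center* of the frame is the index formed by its central points.

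**Lemma 5** *The cells of a frame are exactly the products of one piece from each block. The frame is shattered, and its center forms a cell by itself.*

**Proof:** A pattern on the address instances determines the address and its table.

In a right frame, the labels of the $g_k$ then correspond bijectively to the values of all $\alpha_i,\beta_i,\varepsilon_i,\omega_i$. This selects a $G$-line in each block and determines the values of the right tails. The label of $q[i,t_i]$ now specifies the value of $Q_{t_i}$, and so selects a piece.

In a left frame, the labels of the $s_k$ correspond bijectively to the values of all $\gamma_i,\omega_i$. These determine the values of the left tails. In a block of type A, the labels of the $a_{i,k}$ then correspond bijectively to $(\beta_i,\varepsilon_i)$ and select an $A$-line. In a block of type B, the $b_{i,k}$ select a $B$-line in the same way. The label of $p[i,t_i,\delta_i]$ selects a piece of that line.

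All pieces are nonempty, and each central point is a piece by itself. ■

### 6.5 The VC-dimension

**Lemma 6** $\mathrm{VCD}(C)=d$.

**Proof:** Frames are shattered, so $\mathrm{VCD}(C)\ge d$. Suppose that a set $S$ of size $d+1$ is shattered. If $S$ omits $j$ address instances, then it contains $9m+1+j$ named instances.

*Step 1: bounding $j$.* Consider 17 instances that have the same name and are attached to block $i$. Their pattern at an index $w$ is determined by the common base value and the vector of corrections. This vector depends only on $w_i$, and it is zero unless $u_i$ is one of their keys. Thus they have at most $2(1+17\cdot2^{11})<2^{17}$ patterns.

It follows that at most $3\cdot16=48$ members of $S$ are attached to any one block. Also, $S$ contains at most one copy of the plain instance $z$. Therefore $9m+1+j\le20m+1+48m$, which gives $j\le59m$.

*Step 2: discarding some instances.* Call a block *exposed* if fewer than three of its address coordinates belong to $S$. There are at most $j/589$ exposed blocks. Let $S'$ consist of the named instances of $S$ that are not attached to an exposed block. Then
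$$|S'|\ge9m+1+j-48j/589\ge9m+1+j/2.\tag{1}$$

*Step 3: excluding clashes.* Suppose that the names of two or four members of $S'$ form a clash $K$. Start with the address $u^K$. For each block to which one of these members is attached, choose three of its address coordinates that lie in $S$. Reset them to a pattern that matches none of the at most four relevant keys. This changes at most twelve coordinates. Call the resulting address $u^*$.

Consider any index that agrees with $u^*$ on the address instances in $S$. Its address is within distance $j+12\le71m$ of $u^K$, and the corrections of the chosen members vanish there. By Lemma 4, their labels sum to zero. Thus no pattern on $S$ combines these address labels with an odd sum on the chosen members. This contradicts shattering.

Two members of $S'$ with the same name are excluded in the same way. Here we may start from any address, since their base functions are equal.

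*Step 4: finding a frame.* The names in $S'$ are now distinct and contain no clash. Its left names therefore consist of $z$ alone or are among the $9m$ names of some left frame. It has at most $9m$ right names. Since there is no clash of the third kind, one side has at most one name.

Hence $|S'|\le9m+1$. By (1), $j=0$ and one side has exactly $9m$ names. Thus $S$ contains a frame. Only one concept realizes the center's pattern on that frame, whereas shattering $S$ requires two. ■

### 6.6 Maximality

Call a concept $h$ *admissible* if $\mathrm{VCD}(C\cup\{h\})=d$. A frame *controls* an instance $y$ if $y$ is nonconstant on every cell except that of the center.

**Lemma 7** *Suppose that a frame with center $v$ controls $y$. An admissible concept that agrees with $c_v$ on the frame also agrees with $c_v$ on $y$.*

**Proof:** The instance $y$ is not in the frame, since it is nonconstant on a cell. On the frame together with $y$, the class $C$ realizes every pattern but one. The missing pattern agrees with $c_v$ on the frame and disagrees with it on $y$. An admissible concept cannot supply this pattern. ■

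**Lemma 8**

*(a) Every right frame controls every instance with a left name.*

*(b) Every left frame controls every $g_k$.*

*(c) A left frame with center $v$ controls $q[i,v_i]$ for each $i$.*

*(d) A left frame controls $q[i,t]$ if block $i$ has type A and $\delta_i$ differs from the $\varepsilon$-coordinate of $t$.*

**Proof:** Let $y$ be the instance in question. The address is fixed on a cell. So on that cell $y$ is a linear form plus a correction depending on at most one block, and we can write
$$y(w)=\sum_i\bigl(f_i(w_i)+e_i(w_i)\bigr).$$
Here $f_i$ is the part of the form in block $i$, and $e_i$ is the correction or zero. By Lemma 5, it suffices to show that $f_i+e_i$ is nonconstant on every piece of block $i$ other than the central point.

Let $\Lambda$ be a line of the frame in block $i$. The name of $y$ is on the side opposite to the frame. By Figure 1, $f_i$ sees the triple that varies along $\Lambda$. On $\Lambda$, the original head ($P$ or $Q$) is the first entry of that triple plus a constant. Hence the pair consisting of the original head and $f_i$ takes each of its four values exactly twice on $\Lambda$.

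Moreover, $e_i$ is nonzero at no more than one point of $\Lambda$. For $y=q[i,t]$, the correction is supported on a $G$-line, and $\Lambda$ is an $A$-line or a $B$-line. For $y=p[i,t,\delta]$ or $y=z[i,t]$, all points of the support have the same $\gamma$, and $\Lambda$ is a $G$-line.

If $\Lambda$ is the central line, then $f_i$ takes each value at least three times on its seven-point piece. So $f_i+e_i$ is nonconstant there.

Now let $\Lambda$ be any other line. Call a point *disturbed* if the modified head differs from the original head there, or if $e_i$ is nonzero there. If $\Lambda$ has at most one disturbed point, all four pairs of values survive, and $f_i+e_i$ is nonconstant on both pieces. We check this condition in each case.

In (a), the head is unmodified off the central line. In (b), there is no correction. In (c) and (d), only the block to which $y$ is attached needs further attention.

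For (c) with type A, we have $v_i=t_i$. The disturbed points of $\Lambda$ lie in $B(t_i^{\delta_i})\cup G(t_i)$. All points of this union have the same $\alpha$, so the $A$-line $\Lambda$ contains at most one of them.

For (c) with type B, we have $v_i=t_i^{\delta_i}$. The disturbed points of $\Lambda$ lie in $A(t_i)\cup G(v_i)$. A $B$-line that meets $G(v_i)$ agrees with $v_i$ in $u,\alpha,\varepsilon,\omega$. If it also meets $A(t_i)$, then it agrees with $v_i$ in $\gamma$, and so it is the central line. Thus $\Lambda$ meets at most one of these two lines, in at most one point.

For (d), the disturbed points of $\Lambda$ lie in $B(t_i^{\delta_i})\cup G(t)$. These two lines have different values of $\varepsilon$, so again $\Lambda$ meets at most one of them. ■

**Proof of Theorem 3:** Only maximality remains. Let $h$ be admissible. We first find a left frame on which $h$ agrees with the center.

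Decode the labels of $h$ as in Lemma 5. The address instances give an address and a table. The $s_k$ give values for all $\gamma_i,\omega_i$, and hence for all left tails. In block $i$, the $a_{i,k}$ give a pair $(\beta_i,\varepsilon_i)$ and the $b_{i,k}$ give a pair $(\alpha_i,\delta_i)$. The bits $\varepsilon_i$ and $\delta_i$ need not agree. Put
$$t_i=(u_i,\alpha_i,\beta_i,\gamma_i,\varepsilon_i,\omega_i).$$
The lines selected by the $a_{i,k}$ and the $b_{i,k}$ are then $A(t_i)$ and $B(t_i^{\delta_i})$.

Subtract the value of the tail of $p_i$ from $h(p[i,t_i,\delta_i])$. If the result is 1, give block $i$ type A; the selected piece is $\{t_i\}$. If the result is 0, give it type B; the selected piece is $\{t_i^{\delta_i}\}$. In both cases the piece is the central point. So $h$ agrees with $c_v$ on the resulting left frame, where $v$ is its center.

We now apply Lemma 7 three times.

1. By Lemma 8(b,c), $h$ agrees with $c_v$ on all $g_k$ and all $q[i,v_i]$. It therefore agrees with $c_v$ on the right frame with center $v$.
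2. By Lemma 8(a), $h$ agrees with $c_v$ on all instances with left names. It therefore agrees with $c_v$ on every left frame.
3. Given any $q[i,t]$, let $\delta$ differ from the $\varepsilon$-coordinate of $t$. Take the left frame in which each block $k$ has type A and uses $p[k,v_k,\delta]$. Its center is $v$, so Lemma 8(d) gives agreement on $q[i,t]$.

Thus $h=c_v$. Every admissible concept already belongs to $C$, so $C$ is maximal. ■

## 7 Tight Bounds for Learning, Teaching and Size

The case $m=1$ gives the exact minimum on large instance spaces.

**Theorem 9** *If $d\ge600$ and $n\ge33\cdot2^d$, then $\mu(n,d)=2$. The least teaching dimension of a maximal class with these parameters is also two.*

**Proof:** Combine Theorem 2 with Theorem 3 for $m=1$. ■

In particular, these classes have recursive teaching dimension at most two. So the identity of [3] for maximum classes also fails for maximal classes, by an unbounded factor.

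Varying $m$ handles all sizes of the instance space.

**Theorem 10** *For all $n\ge d\ge1$, with absolute implied constants,*
$$\mu(n,d)=\Theta\!\left(1+\frac{d}{\lg(2n/d)}\right).$$

**Proof:** Put $L=\lg(2n/d)\ge1$. Clearly $1\le\mu(n,d)\le n$. With $x=d/\mu(n,d)$, Theorem 1 gives $2^x\le e(n/d)x$, and so $x-\lg x\le L+1$. Since $\lg x\le x/2+1$, we obtain $x\le6L$. This proves the lower bound.

For the upper bound, consider the class of all subsets of size at most $d$. It is maximum, hence maximal, and a learner that always predicts 0 makes at most $d$ mistakes on it. This suffices if $d<1200$ or $L<2400$.

Otherwise let $m=\lceil2d/L\rceil$. Then $m\le d/600$, and
$$33m2^{d/m}\le\tfrac{33}{600}\,d\,2^{L/2}\le d\,2^{L-1}=n .$$
Theorem 3 gives $\mu(n,d)\le2d/L+2$. ■

The same classes are close to the smallest possible maximal classes.

**Theorem 11** *If $d\ge600$ and $n\ge33\cdot2^d$, then*
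$$2^{d+1}-1\le\mathrm{sat}(n,d)\le2^{d+2}.$$
*Moreover, $\mathrm{sat}(n,d)=2^{(1+o(1))d}$ whenever $d\to\infty$ and $n/d\to\infty$.*

**Proof:** The lower bounds follow from Theorem 2. The upper bounds follow from the cardinality $2^{d+2m}$ in Theorem 3. For the first statement take $m=1$. For the second take $m=\lceil2d/L\rceil=o(d)$, as in the preceding proof. ■

## 8 Conclusions and Open Problems

The lower bound of Goldman and Sloan cannot be extended from maximum to maximal classes. For $d\ge600$, the best lower bound for maximal classes that depends only on $d$ is the constant two. When the number of instances is taken into account, the counting bound is optimal up to a constant factor.

Three questions remain.

1. What is the least $d\ge3$ for which a maximal class of VC-dimension $d$ can be learned with two mistakes?
2. How many instances does a two-mistake maximal class need? For large $d$, the answer lies between $\Omega(2^{d/2})$ and $O(2^d)$.
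3. Is $\mathrm{sat}(n,d)=(1+o(1))2^{d+1}$ as $d\to\infty$, when $n$ is sufficiently large in terms of $d$? Our construction loses a factor of two in Lemma 8, where each pair of values occurs twice on a line so that one occurrence may be disturbed.
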